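\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\eK}{\mathsf{K}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\step}[1]{\par\vspace{4mm}\noindent\textbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\title{The squashed entanglement of a dephased Bell pair,\\ and the dimension needed to reach it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmed and Smith showed that no finite dimensional extension attains the squashed entanglement of a dephased Bell pair with coherence $0<c<1$. We solve this optimization exactly. Its value has a closed form in complete elliptic integrals. For $c\neq2/\pi$ it is attained by an infinite system of free fermions, and the best $D$-dimensional extension misses it by $\exp(-\Theta(\log^2D))$ as $D\to\infty$. For $c=2/\pi$ the value is half an ebit, the gap is $D^{-\Theta(1)}$, and no extension on any Hilbert space, finite or infinite dimensional, is optimal. The main tool is an upper bound on the Holevo information of two states that is an equality for free fermions.
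\end{abstract}

\section{Preliminaries}

The \textit{squashed entanglement}~\cite{CW} of a finite dimensional state $\rho_{AB}$ is $\Esq(\rho)=\inf_DE_D(\rho)$, where
\begin{align}
E_D(\rho)=\min\left\{\tfrac12I(A:B\mid E)_\omega\ :\ \Tr_E\omega_{ABE}=\rho,\ \dim E\le D\right\}
\end{align}
and $I(A:B\mid E)=S(A|E)-S(A|BE)$ is the conditional mutual information (CMI). Logarithms are natural throughout. We also consider extensions on infinite dimensional Hilbert spaces $E$, with $S(A|E)=S(A)-D(\omega_{AE}\|\omega_A\otimes\omega_E)$. Such a space may be taken separable, since a density operator has separable support. These extensions do not lower the infimum~\cite{Shirokov16}.

Ahmed and Smith~\cite{AS} proved that $E_{3D+2}<E_D$ for every partially dephased Bell pair, so that no finite dimensional extension of it is optimal. This has since been applied to the quantum information bottleneck~\cite{Wolff}, and classical conditioning is now known to be suboptimal for every mixed entangled two-qubit state~\cite{QHG}. These results do not give the value of the infimum, the size of $E_D-\Esq$, or the existence of an infinite dimensional optimizer. Upper bounds on the value come from particular extensions~\cite{TGW}. Lower bounds come from the semidefinite programs of Fawzi and Fawzi~\cite{FF}, who also raise the question of the dimension needed for a given accuracy. In this article we settle all three points for the states of~\cite{AS}. To our knowledge, the exact value was not previously known for any of them.

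For two states with average $\bar\tau$, the Holevo information and the affinity are
\begin{align}
\chi(\tau_0,\tau_1)=\tfrac12D(\tau_0\|\bar\tau)+\tfrac12D(\tau_1\|\bar\tau),\qquad \alpha(\tau_0,\tau_1)=\Tr\sqrt{\tau_0}\sqrt{\tau_1}.
\end{align}
Both are affine under weighted direct sums of pairs. We use two facts that hold in any dimension. First, $S(A|BE)=-S(A|F)$ for a pure state on $ABEF$ with $A$ finite dimensional~\cite{Kuznetsova}. Second, moving each $\tau_i$ by at most $\epsilon$ in trace norm changes $\chi$ by $O(\sqrt\epsilon)$, with a universal constant~\cite{Winter,Shirokov17}.

Let $\sigma$ be a state and $\gamma$ a self-adjoint unitary. We abbreviate $\chi(\sigma,\gamma\sigma\gamma)$ to $\chi_{\sigma,\gamma}$. In an eigenbasis of $\sigma$, with eigenvalues $p_i$, define
\begin{align}\label{eq:mu}
\mu=\sum_{i,j:\,p_i+p_j>0}\frac{p_i+p_j}{2}\,|\gamma_{ij}|^2\,\delta_{x_{ij}},\qquad x_{ij}=\frac{p_i-p_j}{p_i+p_j}.
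\end{align}
We call $\mu$ the \textit{spectral measure} of $(\sigma,\gamma)$. It is a form of the Nussbaum--Szko\l a construction~\cite{NS}, and is an even, purely atomic probability measure on $[-1,1]$. For any even probability measure $\mu$ on $[-1,1]$ and $|s|<1$, put
\begin{align}
\alpha(\mu)=\int\sqrt{1-x^2}\,d\mu,\qquad m_\mu(s)=\int\frac{d\mu}{1-sx}=\int\frac{d\mu}{1-s^2x^2},\qquad \Phi(\mu)=\frac12\int_0^1\ln m_\mu(s)\,\frac{ds}{s^2}.
\end{align}
For the measure \eqref{eq:mu} we have $\alpha(\mu)=\alpha(\sigma,\gamma\sigma\gamma)$. Since $1\le m_\mu(s)\le(1-s^2)^{-1}$, dominated convergence shows that $\Phi$ is weakly continuous. Finally, let $N(Z)=\|\sigma^{1/2}Z\sigma^{1/2}\|_1$.

The first lemma is our main tool. Its proof integrates a Fisher information inequality along a noise process. This is the strategy of Stam~\cite{Stam}, carried to bosonic systems in~\cite{KS,DPT}. The quadratic forms are those underlying the monotone metrics~\cite{LR}. A different bound on $\chi$, in terms of the Uhlmann fidelity, appears in~\cite{RFZ}.

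\begin{lemma}\label{lem:entropy}
Let $\sigma$ be a state on a separable Hilbert space, $\gamma$ a self-adjoint unitary, and $\mu$ their spectral measure. Then $\chi_{\sigma,\gamma}\le\Phi(\mu)$. If $\sigma$ is a positive definite matrix, and $Y_s$ is the matrix with entries $\gamma_{ij}/[m_\mu(s)(1-sx_{ij})]$, then moreover
\begin{align}\label{eq:stable}
\int_{-1}^1(1-s^2)\,N\big(\{\gamma,Y_s\}-2\big)^2\,ds\le60\,\big(\Phi(\mu)-\chi_{\sigma,\gamma}\big).
\end{align}
\end{lemma}

\begin{proof}
Write $m=m_\mu(s)$. For bounded operators $Y$, define
\begin{align}
\|Y\|_\sigma^2&=\tfrac{1-s}{2}\Tr\sigma YY^\dagger+\tfrac{1+s}{2}\Tr\sigma Y^\dagger Y=\sum_{ij}\tfrac{p_i+p_j}{2}(1-sx_{ij})|Y_{ij}|^2,\nonumber\\
\ell(Y)&=\tfrac12\Tr\sigma\{\gamma,Y\}=\sum_{ij}\tfrac{p_i+p_j}{2}\,\overline{\gamma_{ij}}\,Y_{ij}.\nonumber
\end{align}
The Cauchy--Schwarz inequality gives $|\ell(Y)|^2\le m\|Y\|_\sigma^2$.

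Suppose first that $\sigma$ is a positive definite matrix. Then $\ell(Y_s)=1$, and $\ell$ is the inner product with $mY_s$. Therefore
\begin{align}\label{eq:pyth}
\|Y\|_\sigma^2=|\ell(Y)|^2/m+\|Y-\ell(Y)Y_s\|_\sigma^2 .
\end{align}
For $0\le t\le1$ let $\sigma_t=\frac{1+t}2\sigma+\frac{1-t}2\gamma\sigma\gamma$. Let $\mu_t$ be the spectral measure of $(\sigma_t,\gamma)$, and $m_t=m_{\mu_t}(s)$. Replacing $\sigma$ by $\sigma_t$ does not change $\ell$. Hence, by \eqref{eq:pyth} for $\sigma_t$, there is a matrix $Y$ with $\ell(Y)=1$ and $\|Y\|_{\sigma_t}^2=1/m_t$. Its parts $Y_\pm=(Y\pm\gamma Y\gamma)/2$ commute and anticommute with $\gamma$, respectively, so $\ell(Y_+)=1$ and $\ell(Y_-)=0$. Expanding the squares,
\begin{align}
\frac1{m_t}=\tfrac{1+t}2\|Y_++Y_-\|_\sigma^2+\tfrac{1-t}2\|Y_+-Y_-\|_\sigma^2=\|tY_++Y_-\|_\sigma^2+(1-t^2)\|Y_+\|_\sigma^2 .
\end{align}
Since $Y_+$ commutes with $\gamma$, its inner product with $\gamma$ is $\ell(Y_+)=1=\|\gamma\|_\sigma^2$. Thus $\|Y_+\|_\sigma^2=1+\|Y_+-\gamma\|_\sigma^2$. Applying \eqref{eq:pyth} to $tY_++Y_-$, we obtain
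\begin{align}\label{eq:stam}
\frac1{m_t}=\frac{t^2}{m}+1-t^2+d(s,t),\qquad d(s,t)=\|tY_++Y_--tY_s\|_\sigma^2+(1-t^2)\|Y_+-\gamma\|_\sigma^2 .
\end{align}
In particular, $d$ is nonnegative and even in $s$.

We next differentiate the entropy. Using $\dot\sigma_t=(\sigma_t-\gamma\sigma_t\gamma)/2t$ and an eigenbasis of $\sigma_t$ with eigenvalues $q_i$,
\begin{align}
-\frac{d}{dt}S(\sigma_t)=\frac1{4t}\sum_{ij}|\gamma_{ij}|^2(q_i-q_j)\ln\frac{q_i}{q_j}=\frac1t\int x\artanh x\,d\mu_t=\frac1t\int_0^1(m_t-1)\frac{ds}{s^2}.
\end{align}
The integral of this over $0<t<1$ is $\chi_{\sigma,\gamma}$. On the other hand, $\bar m_t=(t^2/m+1-t^2)^{-1}$ satisfies $\int_0^1(\bar m_t-1)\,dt/t=\frac12\ln m$. By \eqref{eq:stam}, $\bar m_t-m_t=\bar m_tm_t\,d(s,t)\ge d(s,t)$. Consequently
\begin{align}\label{eq:deficit}
\Phi(\mu)-\chi_{\sigma,\gamma}=\int_0^1\!\!\int_0^1\frac{\bar m_t-m_t}{ts^2}\,dt\,ds\ge\frac12\int_{-1}^1\!\int_0^1d(s,t)\,dt\,ds\ge0 .
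\end{align}

To prove \eqref{eq:stable}, put $Z=Y_s-\gamma-Y_-/t$ for $0<t<1$. Then $\{\gamma,Z\}=\{\gamma,Y_s\}-2$. Writing $Z=(Y_+-\gamma)-(tY_++Y_--tY_s)/t$ shows that $\|Z\|_\sigma^2\le d(s,t)/[t^2(1-t^2)]$. By H\"older's inequality,
\begin{align}
N(\{\gamma,Z\})\le\|Z\sigma^{1/2}\|_2+\|\sigma^{1/2}Z\|_2\le2(1-s^2)^{-1/2}\|Z\|_\sigma .
\end{align}
Hence $t^2(1-t^2)(1-s^2)N(\{\gamma,Y_s\}-2)^2\le4d(s,t)$. Integrating, and using \eqref{eq:deficit} and $\int_0^1t^2(1-t^2)\,dt=2/15$, gives \eqref{eq:stable}.

The inequality $\chi_{\sigma,\gamma}\le\Phi(\mu)$ extends to singular matrices by mixing $\sigma$ with a vanishing multiple of the identity. In infinite dimension, take finite rank projections $\Pi_n$ that commute with $\gamma$ and increase to the identity. Put $w_n=\Tr\Pi_n\sigma$, and let $\mu^{(n)}$ be the spectral measure of $(\Pi_n\sigma\Pi_n/w_n,\Pi_n\gamma)$ on the range of $\Pi_n$. For this finite pair form the matrix $Y$ with entries $\gamma_{ij}/(1-sx_{ij})$, taken to be zero when $p_i=p_j=0$. Viewed on the whole space, it has $\ell(Y)=\|Y\|_\sigma^2=w_nm_{\mu^{(n)}}(s)$. Thus $m_{\mu^{(n)}}\le m_\mu/w_n$. The reverse Fatou lemma gives $\limsup_n\Phi(\mu^{(n)})\le\Phi(\mu)$, and continuity of $\chi$ finishes the proof.
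\end{proof}

Free fermions saturate this bound. We use only the standard properties of quasi-free states, for which see~\cite{Bravyi}.

\begin{lemma}\label{lem:fermion}
Let $\theta_j\ge0$ and $w_j\ge0$ satisfy $\sum_je^{-2\theta_j}<\infty$ and $\sum_jw_j=1$. On the fermionic Fock space with annihilation operators $f_j$, set
\begin{align}
H=\sum_j2\theta_jf_j^\dagger f_j,\qquad\sigma=\frac{e^{-H}}{\Tr e^{-H}},\qquad\gamma=\sum_j\sqrt{w_j}\,(f_j+f_j^\dagger).
\end{align}
Then $(\sigma,\gamma)$ has spectral measure $\mu=\frac12\sum_jw_j(\delta_{\tanh\theta_j}+\delta_{-\tanh\theta_j})$, and $\chi_{\sigma,\gamma}=\Phi(\mu)$.
\end{lemma}

\begin{proof}
The anticommutation relations make $\gamma$ a self-adjoint unitary, and $\mu$ is read off in the occupation basis. Suppose there are $n<\infty$ modes, with Majorana operators $\gamma_1,\dots,\gamma_{2n}$. The state $\sigma$ is quasi-free. Its covariance matrix $\Gamma_{jl}=\frac12\Tr\sigma[\gamma_j,\gamma_l]$ is Hermitian, with eigenvalues $\pm\tanh\theta_j$. We have $\gamma=\sum_jv_j\gamma_j$ for a real unit vector $v$, and $\langle v,(1-s\Gamma)^{-1}v\rangle=m_\mu(s)$.

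Rotate the Majorana operators so that $\gamma=\gamma_1$. The map $\sigma\mapsto(\sigma+\gamma\sigma\gamma)/2$ deletes the even monomials containing $\gamma_1$ and keeps the other even monomials. By Wick's theorem the resulting state is quasi-free, with covariance matrix $P\Gamma P$, where $P=1-vv^T$.

A mode with eigenvalues $(1\pm x)/2$ has entropy $\ln2+\frac12\int_0^1\ln(1-s^2x^2)\,ds/s^2$, as one sees by comparing power series. A quasi-free state with covariance matrix $\Gamma$ therefore has entropy $n\ln2+\frac12\int_0^1\ln\det(1-s\Gamma)\,ds/s^2$. By Cramer's rule,
\begin{align}
\chi_{\sigma,\gamma}=\frac12\int_0^1\ln\frac{\det(1-sP\Gamma P)}{\det(1-s\Gamma)}\,\frac{ds}{s^2}=\frac12\int_0^1\ln m_\mu(s)\,\frac{ds}{s^2}.
\end{align}
For infinitely many modes, the normalized partial sums of $\gamma$ converge in norm, and each acts on a finite dimensional tensor factor of the product state $\sigma$. The claim follows by continuity of $\chi$ and $\Phi$.
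\end{proof}

For a modulus $0<k<1$ put $k'=\sqrt{1-k^2}$. We write $\eK=\eK(k)$ and $\eE=\eE(k)$ for the complete elliptic integrals of the first and second kinds, and $\eK'=\eK(k')$, $\eE'=\eE(k')$. They satisfy~\cite[\S19.4, \S19.7]{DLMF}
\begin{align}\label{eq:legendre}
\frac{d\eE}{dk}=\frac{\eE-\eK}{k},\qquad\frac{d\eK}{dk}=\frac{\eE-k'^2\eK}{kk'^2},\qquad\eE\eK'+\eE'\eK-\eK\eK'=\frac\pi2 .
\end{align}

\section{Main result}

The dephased Bell pair with coherence $0<c<1$ is
\begin{align}
\rho_c=\tfrac12\big(|00\rangle\langle00|+|11\rangle\langle11|\big)+\tfrac c2\big(|00\rangle\langle11|+|11\rangle\langle00|\big).
\end{align}
We parametrize the coherence by
\begin{align}
c_+(k)=\frac{2\eE}{\pi},\qquad c_-(k)=\frac{2(\eE-k'^2\eK)}{\pi k}.
\end{align}
By \eqref{eq:legendre}, $dc_+/dk=-2(\eK-\eE)/\pi k$ and $dc_-/dk=2(\eK-\eE)/\pi k^2$. As $k$ runs from $0$ to $1$, $c_+$ decreases from $1$ to $2/\pi$ and $c_-$ increases from $0$ to $2/\pi$. Every $c\neq2/\pi$ thus equals $c_\pm(k)$ for exactly one sign and one $k$.

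\begin{theorem}\label{thm:main}
Let $0<c<1$.
\begin{enumerate}
\item[(i)] If $c=2/\pi$, then $\Esq(\rho_c)=\frac12\ln2$. If $c=c_\pm(k)$, then
\begin{align}\label{eq:formula}
\Esq(\rho_c)=\frac{\ln2}{2}\pm\left(\frac{\ln k}{4}+\frac{k'^2\,\eK\eK'}{2\pi}\right).
\end{align}
\item[(ii)] If $c\ne2/\pi$, this value is attained by an extension on an infinite dimensional separable Hilbert space, and by no finite dimensional extension. If $c=2/\pi$, it is not attained by an extension on any Hilbert space.
\item[(iii)] Let $\nu=1$ if $c=2/\pi$, and $\nu=2$ otherwise. There are positive constants $\kappa_1,\kappa_2,D_0$, depending only on $c$, such that for all $D\ge D_0$,
\begin{align}
e^{-\kappa_2(\ln D)^\nu}\le E_D(\rho_c)-\Esq(\rho_c)\le e^{-\kappa_1(\ln D)^\nu}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce the problem to maximizing $\Phi$, solve that problem, and then estimate the effect of a dimension constraint. Below, $C$ denotes a constant that depends only on $c$ and may change from line to line.

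\step{Step 1 (reduction to a pair of states):}
This step is the direct sum argument of~\cite{AS}, extended to infinite dimension. An extension of $\rho_c$ has a purification
\begin{align}\label{eq:purif}
\tfrac1{\sqrt2}\big(|00\rangle_{AB}|M_0\rangle\!\rangle_{EF}+|11\rangle_{AB}|M_1\rangle\!\rangle_{EF}\big),
\end{align}
where $|M_i\rangle\!\rangle$ is the vectorization of a Hilbert--Schmidt operator, $\|M_i\|_2=1$, and $\Tr M_0M_1^\dagger=c$. If $\dim E\le D$, we may take $\dim F\le2D$. Duality gives
\begin{align}\label{eq:cmi}
I(A:B\mid E)=S(A|E)+S(A|F)=2\ln2-\chi(M_0M_0^\dagger,M_1M_1^\dagger)-\chi(M_0^\dagger M_0,M_1^\dagger M_1).
\end{align}
Let $\tau_i=\frac12(M_iM_i^\dagger\oplus M_i^\dagger M_i)$. Then $\frac12I(A:B\mid E)=\ln2-\chi(\tau_0,\tau_1)$. Lemma~1 of~\cite{AS} states, with $|M|=\sqrt{M^\dagger M}$, that
\begin{align}
2|\Tr M_0M_1^\dagger|\le\Tr|M_0||M_1|+\Tr|M_0^\dagger||M_1^\dagger|
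\end{align}
for matrices. It extends to Hilbert--Schmidt operators because $M\mapsto|M|$ is continuous in that norm~\cite{AY}. Hence $\alpha(\tau_0,\tau_1)\ge c$.

Now take $\sigma=\frac12(\tau_0\oplus\tau_1)$, and let $\gamma$ exchange the two summands. Every extension thereby gives a pair $(\sigma,\gamma)$, with spectral measure $\mu$, such that
\begin{align}\label{eq:reduction}
\tfrac12I(A:B\mid E)=\ln2-\chi_{\sigma,\gamma},\qquad\alpha(\mu)\ge c .
\end{align}
Its dimension is at most $6D$ when $\dim E\le D$. Conversely, let $\tau_0,\tau_1$ be any states on $E$ with affinity $c$. Putting $M_i=\sqrt{\tau_i}$ in \eqref{eq:purif} gives an extension on $E$ with $\frac12I(A:B\mid E)=\ln2-\chi(\tau_0,\tau_1)$.

\step{Step 2 (the extremal measure):}
We use the coordinates $x=\tanh\theta$ and $s=\tanh u$. For $c=c_\pm(k)$ let $a=\pi\eK'/\eK$. Let $\Lambda=a\mathbb Z$ for the plus sign and $\Lambda=a(\mathbb Z+\frac12)$ for the minus sign. Define
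\begin{align}
R(u)=\sum_{\theta\in\Lambda}\sech(u-\theta),\qquad\mu_c=\frac1{R(0)}\sum_{\theta\in\Lambda}\sech\theta\;\delta_{\tanh\theta},\qquad r(u)=\frac{R(0)}{R(u)},\qquad\lambda_c=\frac{aR(0)}4 .
\end{align}
For $c=2/\pi$ define $d\mu_c=\pi^{-1}\sech\theta\,d\theta$, $r\equiv1$ and $\lambda_c=\pi/4$. This last measure is the arcsine law in $x$.

In every case $\alpha(\mu_c)=c$. For $c=2/\pi$ this is the integral $\int\sech^2\theta\,d\theta=2$. Otherwise we use the Fourier series of the Jacobi functions~\cite[\S22.11]{DLMF}. They state that $\sum_{\theta\in\Lambda}e^{2i\theta v/a}\sech\theta$ equals $\frac{2\eK}\pi\operatorname{dn}(2\eK v/\pi)$ for the plus sign and $\frac{2k\eK}\pi\operatorname{cn}(2\eK v/\pi)$ for the minus sign. Setting $v=0$ gives $R(0)=2\eK/\pi$ and $2k\eK/\pi$, respectively. Parseval's identity, together with $\int_0^{\eK}\operatorname{dn}^2=\eE$ and $k^2\operatorname{cn}^2=\operatorname{dn}^2-k'^2$, gives $\sum_{\theta\in\Lambda}\sech^2\theta=4\eK\eE/\pi^2$ and $4\eK(\eE-k'^2\eK)/\pi^2$. The ratio is $c_\pm(k)$, as required. We also obtain
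\begin{align}\label{eq:lambda}
\lambda_{c_+(k)}=\eK'/2,\qquad\lambda_{c_-(k)}=k\eK'/2 .
\end{align}

Write $m_c=m_{\mu_c}$. We claim that every even probability measure $\mu$ on $[-1,1]$ satisfies
\begin{align}\label{eq:extremal}
\Phi(\mu_c)-\Phi(\mu)\ge\lambda_c\big(\alpha(\mu)-c\big)+\frac14\int_0^1(1-s^2)^2\big(m_\mu(s)-m_c(s)\big)^2ds .
\end{align}
From $(1-sx)^{-1}=\cosh u\cosh\theta\sech(u-\theta)$ we get $m_c(s)=\cosh u/r(u)$. Since $r$ is bounded, the function
\begin{align}
U(x)=\frac12\int_0^1\frac{x^2\,ds}{(1-s^2x^2)\,m_c(s)}
\end{align}
is continuous on $[-1,1]$. Apply $\ln y\le y-1-(y-1)^2/(2\max\{1,y\}^2)$ to $y=m_\mu/m_c$, and use $m_\mu,m_c\le(1-s^2)^{-1}$. This gives
\begin{align}\label{eq:tangent}
\Phi(\mu)-\Phi(\mu_c)\le\int U\,d(\mu-\mu_c)-\frac14\int_0^1(1-s^2)^2(m_\mu-m_c)^2ds .
\end{align}
To evaluate $U$, put $V(\theta)=\int_{\mathbb R}r(u)\sech(u-\theta)\,du$. Since $r$ is even,
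\begin{align}
U(\tanh\theta)&=\frac12\int_0^\infty\frac{r(u)\sinh^2\theta\;du}{\cosh u\,(\cosh^2u+\sinh^2\theta)}\nonumber\\
&=\frac12\int_0^\infty r(u)\left[\sech u-\frac{\sech(u-\theta)+\sech(u+\theta)}{2\cosh\theta}\right]du=\frac{V(0)-V(\theta)\sech\theta}{4}.
\end{align}
If $c=2/\pi$, then $V\equiv\pi=4\lambda_c$. Otherwise $r$ has period $a$, and with $R_0(u)=\sum_{j\in\mathbb Z}\sech(u-ja)$ we have
\begin{align}
V(\theta)=R(0)\int_0^a\frac{R_0(u-\theta)}{R(u)}\,du .
\end{align}
The numerator and denominator are translates of each other, so the logarithm of the integrand has mean zero. Jensen's inequality gives $V(\theta)\ge aR(0)=4\lambda_c$. Equality holds for $\theta\in\Lambda$, where the integrand is $1$. In both cases, therefore,
\[
U(x)+\lambda_c\sqrt{1-x^2}\le V(0)/4\quad\text{on }[-1,1],
\]
with equality $\mu_c$-almost everywhere. It follows that $\int U\,d(\mu-\mu_c)\le-\lambda_c(\alpha(\mu)-c)$. Substituting into \eqref{eq:tangent} proves \eqref{eq:extremal}.

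\step{Step 3 (the closed form):}
Let $\mathcal E(c)=\ln2-\Phi(\mu_c)$. Since $m_{2/\pi}(s)=(1-s^2)^{-1/2}$, we have $\mathcal E(2/\pi)=\frac12\ln2$. Taking $\mu=\mu_{c'}$ in \eqref{eq:extremal} gives $\mathcal E(c')\ge\mathcal E(c)+\lambda_c(c'-c)$ for all $c,c'\in(0,1)$. By \eqref{eq:lambda}, $\lambda_c$ is continuous in $c$, including at $2/\pi$. Hence $\mathcal E$ is continuously differentiable with derivative $\lambda_c$, and
\begin{align}
\frac d{dk}\mathcal E(c_\pm(k))=\pm\frac{\eK'(\eE-\eK)}{\pi k}=\pm\frac d{dk}\left(\frac{\ln k}4+\frac{k'^2\eK\eK'}{2\pi}\right).
\end{align}
The second equality follows from \eqref{eq:legendre} and its consequence $d\eK'/dk=-(\eE'-k^2\eK')/kk'^2$. The bracket tends to zero as $k\to1$. Thus $\mathcal E(c)$ is the value stated in (i).

\step{Step 4 (attainment):}
Consider any extension on a separable Hilbert space. Combining \eqref{eq:reduction}, Lemma~\ref{lem:entropy} and \eqref{eq:extremal}, we find
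\begin{align}\label{eq:converse}
\tfrac12I(A:B\mid E)\ge\mathcal E(c)+\frac14\int_0^1(1-s^2)^2(m_\mu-m_c)^2ds\ge\mathcal E(c).
\end{align}
If $\frac12I(A:B\mid E)=\mathcal E(c)$, then $m_\mu=m_c$. The two measures then have the same moments, so $\mu=\mu_c$. But $\mu$ is purely atomic, and has finitely many atoms when $E$ is finite dimensional. Since $\mu_{2/\pi}$ has no atoms, equality is impossible for $c=2/\pi$. For other $c$ the measure $\mu_c$ has infinitely many atoms, so equality is impossible in finite dimension.

For $c\ne2/\pi$, apply Lemma~\ref{lem:fermion} with the nonnegative points of $\Lambda$ as the $\theta_j$, and with $w_j=\mu_c(\{\pm\tanh\theta_j\})$. The states $\sigma$ and $\gamma\sigma\gamma$ have affinity $c$ and Holevo information $\Phi(\mu_c)$. By Step 1 they give an extension on Fock space with $\frac12I(A:B\mid E)=\mathcal E(c)$. Parts (i) and (ii) follow once we show that $E_D(\rho_c)\to\mathcal E(c)$, which we do next.

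\step{Step 5 (upper bound on $E_D$):}
Take the fermionic pair of Step 4 for a coherence $c'\ne2/\pi$, with lattice spacing $a$. For $\beta>0$,
\begin{align}
\Tr e^{-\beta H}=\prod_j(1+e^{-2\beta\theta_j})\le2\exp\Big(\sum_{j\ge1}e^{-2\beta aj}\Big)\le2e^{1/(2\beta a)} .
\end{align}
For large $D$ let $y=\ln\frac{D-2}4$, and let $\Pi$ project onto the energies $H\le ay^2/2$. The choices $\beta=1/(ay)$ and $\beta=1/2$ give, respectively,
\begin{align}
\operatorname{rank}\Pi\le e^{\beta ay^2/2}\Tr e^{-\beta H}\le2e^y,\qquad\epsilon:=\Tr\sigma(1-\Pi)\le2e^{1/a-ay^2/4}.
\end{align}
The states $\tau_0=\Pi\sigma/(1-\epsilon)$ and $\tau_1=\gamma\tau_0\gamma$ have joint support of dimension at most $D-2$. We have $\|\tau_0-\sigma\|_1=2\epsilon$ and $\|\sqrt{\tau_0}-\sqrt\sigma\|_2^2\le2\epsilon$. Their Holevo information and affinity are therefore within $O(\sqrt\epsilon)$ of $\Phi(\mu_{c'})$ and $c'$.

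To make the affinity exactly $c$, take a weighted direct sum with a pair of equal or of orthogonal pure states. This costs at most two dimensions, and the weight needed is at most $|\alpha(\tau_0,\tau_1)-c|/\min\{c,1-c\}$. Step 1 then yields
\begin{align}
E_D(\rho_c)\le\mathcal E(c')+C\big(\sqrt\epsilon+|c'-c|\big).
\end{align}
If $c\ne2/\pi$, choose $c'=c$ to obtain $E_D(\rho_c)\le\mathcal E(c)+Ce^{-ay^2/8}$.

If $c=2/\pi$, choose $\Lambda=a\mathbb Z$ with $a=4/y$, so that $\epsilon\le2e^{-3y/4}$. The Fourier transforms of $\sech$ and $\sech^2$ at frequency $\xi$ are $O(e^{-|\xi|})$. Poisson summation therefore gives
\[
c'=\frac{a\sum_j\sech^2(ja)}{a\sum_j\sech(ja)}=\frac2\pi+O(e^{-1/a}).
\]
As $\mathcal E$ is differentiable, $E_D(\rho_c)\le\mathcal E(c)+CD^{-1/4}$. This proves (i), (ii), and the upper bound in (iii).

\step{Step 6 (nearly optimal extensions contain fermions):}
Let $\Delta=E_D(\rho_c)-\mathcal E(c)$, which is positive by Step 4. Apply Step 1 to a minimizer, and then mix $\sigma$ with a small amount of the maximally mixed state. The mixing does not decrease the affinity, by concavity of $\sqrt{p_ip_j}$. We obtain a positive definite $\sigma$ of dimension at most $6D$, with $\alpha(\mu)\ge c$ and
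\begin{align}\label{eq:twodeficits}
\big(\Phi(\mu_c)-\Phi(\mu)\big)+\big(\Phi(\mu)-\chi_{\sigma,\gamma}\big)\le2\Delta .
\end{align}
Both brackets are nonnegative, by \eqref{eq:extremal} and Lemma~\ref{lem:entropy}.

Put $\theta_{ij}=\frac12\ln(p_i/p_j)$, so that $x_{ij}=\tanh\theta_{ij}$. For a bounded function $\varphi$ on $\mathbb R$, let $\gamma[\varphi]$ be the matrix with entries $\varphi(\theta_{ij})\gamma_{ij}$, and set
\begin{align}
\langle\varphi\rangle=\int\varphi(\theta)\,d\mu_c,\qquad T(\varphi)=\{\gamma,\gamma[\varphi]\}-2\langle\varphi\rangle .
\end{align}
For $\varphi_u(\theta)=\cosh\theta\sech(u-\theta)$ and $s=\tanh u$,
\begin{align}
T(\varphi_u)=\sech u\,\Big[m_\mu(s)\big(\{\gamma,Y_s\}-2\big)+2\big(m_\mu(s)-m_c(s)\big)\Big].
\end{align}
Using $m_\mu(s)\le\cosh^2u$ and $ds=\sech^2u\,du$, the bounds \eqref{eq:stable}, \eqref{eq:extremal} and \eqref{eq:twodeficits} give
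\begin{align}\label{eq:L2}
\int_{\mathbb R}N(T(\varphi_u))^2\sech^6u\,du\le C\Delta .
\end{align}

Now define $W(\theta)=\cosh\theta\sech^8(\theta/2)$ and, for real $t$, $W_t(\theta)=e^{2it\theta}W(\theta)$. Let $\psi_t(z)=e^{2itz}\sech^8(z/2)$. Integrating $\psi_t(z)/\sinh(z-\theta)$ around the strip $|\operatorname{Im}z|\le\pi/2$ gives
\begin{align}
W_t(\theta)=\int_{\mathbb R}b_t(u)\varphi_u(\theta)\,du,\qquad b_t(u)=\frac{\psi_t(u+i\pi/2)+\psi_t(u-i\pi/2)}{2\pi}.
\end{align}
Here $|b_t(u)|\le Ce^{\pi|t|}\sech^4u$ and $0\le\varphi_u\le e^{|u|}$. By linearity of $T$, Cauchy--Schwarz and \eqref{eq:L2},
\begin{align}\label{eq:oneside}
N(T(W_t))\le Ce^{\pi|t|}\sqrt\Delta .
\end{align}

Consider the self-adjoint matrices $g(t)=\gamma[W_t]=\sigma^{it}\gamma[W]\sigma^{-it}$. The function $W$ is analytic for $|\operatorname{Im}\theta|<\pi$ and decays like $e^{-3|\operatorname{Re}\theta|}$. A contour shift shows that $W(\theta)=\int h(v)e^{2iv\theta}dv$ with $|h(v)|\le Ce^{-4|v|}$. Hence $g(t)=\int h(v)\sigma^{i(t+v)}\gamma\sigma^{-i(t+v)}dv$. With the real even function $G(t)=\langle e^{2it\theta}W^2\rangle$, we get
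\begin{align}
\{g(t),g(t')\}-2G(t'-t)=\int h(v)\,\sigma^{i(t+v)}\,T(W_{t'-t-v})\,\sigma^{-i(t+v)}\,dv .
\end{align}
The norm $N$ is invariant under conjugation by $\sigma^{iv}$, and $\pi<4$. Therefore \eqref{eq:oneside} implies
\begin{align}\label{eq:car}
N\big(\{g(t),g(t')\}-2G(t'-t)\big)\le Ce^{\pi|t-t'|}\sqrt\Delta .
\end{align}
Also, $e^{\pm\theta}W(\theta)$ is a Schwartz function, and so is the Fourier transform of an integrable function. The same integral representation then bounds the operator norms:
\begin{align}\label{eq:modbound}
\|\sigma^{\pm1/2}g(t)\sigma^{\mp1/2}\|=\|\gamma[e^{\pm\theta}W_t]\|\le C .
\end{align}

\step{Step 7 (lower bound on $E_D$):}
We now use the fact that many nearly anticommuting operators need a large space. The same principle gives entanglement lower bounds for XOR games~\cite{Slofstra}. Let $n$ be the least even integer with $2^n>(6D)^2$, so that $n=O(\ln D)$. We choose times $t_1,\dots,t_n$ for which the real symmetric matrix $\mathbf G_{jl}=G(t_j-t_l)$ is positive definite. Let $M$ denote the largest absolute row sum of $\mathbf G^{-1/2}$.

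If $c=2/\pi$, then $G$ is a Schwartz function. Take $t_j=jt_0$, with the constant $t_0$ so large that $\sum_{j\neq0}|G(jt_0)|\le G(0)/2$. The binomial series gives $M\le\sqrt{2/G(0)}$.

If $c\ne2/\pi$, take $t_j=\pi j/(an)$. Then
\[
\mathbf G=\sum_{\theta\in\Lambda}\frac{W(\theta)^2\sech\theta}{R(0)}\,z_\theta z_\theta^\dagger,\qquad z_\theta=(e^{2it_j\theta})_{j=1}^n .
\]
The vectors $z_\theta$ at the first $n$ nonnegative points of $\Lambda$ are orthogonal, and their coefficients are at least $e^{-Cn}$. Thus $\mathbf G\ge e^{-Cn}$ and $M\le e^{Cn}$.

In both cases $M\le\exp(Cn^{\nu-1})$ and $|t_j-t_l|\le Cn$. By \eqref{eq:car} and \eqref{eq:modbound}, the self-adjoint matrices $\xi_j=\sum_l(\mathbf G^{-1/2})_{jl}\,g(t_l)$ satisfy
\begin{align}
N\big(\{\xi_j,\xi_l\}-2\delta_{jl}\big)\le e^{Cn}\sqrt\Delta,\qquad\|\sigma^{\pm1/2}\xi_j\sigma^{\mp1/2}\|\le\exp(Cn^{\nu-1}).
\end{align}
Let $X,X'$ be words in the $\xi_j$ of total length at most $4n$, and let $Z=\{\xi_j,\xi_l\}-2\delta_{jl}$. Then
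\begin{align}\label{eq:move}
|\Tr\sigma XZX'|=\big|\Tr(\sigma^{1/2}Z\sigma^{1/2})(\sigma^{-1/2}X'\sigma^{1/2})(\sigma^{1/2}X\sigma^{-1/2})\big|\le e^{Cn^\nu}\sqrt\Delta .
\end{align}

For $J\subseteq\{1,\dots,n\}$ let $\xi_J$ be the product of the $\xi_j$, $j\in J$, in increasing order. These $2^n$ matrices lie in a space of dimension at most $(6D)^2$. Hence there is a relation $\sum_J\beta_J\xi_J=0$, which we normalize so that $\beta_{J_0}=1=\max_J|\beta_J|$. The expression
\begin{align}\label{eq:poly}
2^{-n}\sum_{Q,J\subseteq\{1,\dots,n\}}\beta_J\;\xi_Q^\dagger\,\xi_{J_0}^\dagger\,\xi_J\,\xi_Q
\end{align}
therefore vanishes on our matrices. In the Clifford algebra, where $\{\xi_j,\xi_l\}=2\delta_{jl}$ holds exactly, the same expression equals $1$. Indeed, for even $n$, averaging over conjugation by the $\xi_Q$ annihilates every ordered monomial except the identity.

Each word in \eqref{eq:poly} has length at most $4n$. It is reduced to a signed ordered monomial by at most $16n^2$ uses of the Clifford relations, and after this reduction the whole expression is the constant $1$. By \eqref{eq:move}, each use changes the expectation of the word in $\sigma$ by at most $e^{Cn^\nu}\sqrt\Delta$. Summing the errors,
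\begin{align}
1\le2^n\cdot16n^2\cdot e^{Cn^\nu}\sqrt\Delta .
\end{align}
Since $n=O(\ln D)$, this is the lower bound in (iii).
\end{proof}

\section{Conclusion}

We have computed the squashed entanglement of every partially dephased Bell pair and determined when the infimum is attained. For $c\neq2/\pi$, accuracy $\epsilon$ requires a conditioning system of $\Theta(\sqrt{\log(1/\epsilon)})$ qubits, and a countable family of fermionic modes is exactly optimal. For $c=2/\pi$ it requires $\Theta(\log(1/\epsilon))$ qubits, and the non-attainment found in~\cite{AS} persists on infinite dimensional Hilbert spaces. We have not optimized the constants in these rates. The same formula gives the squashed entanglement~\cite{TGW} of the qubit dephasing channel with Choi state $\rho_c$, since every output of that channel can be prepared from $\rho_c$ by teleportation.

The choice of $\mu_c$ was suggested by the transverse-field Ising chain, although the proof does not use that model. The numbers $c_\pm(k)$ are its transverse magnetizations in the two phases~\cite{Pfeuty}, the lattices $\Lambda$ describe its half-chain entanglement spectra~\cite{Peschel}, and $c=2/\pi$ is its critical point.

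\end{document}
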